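\documentclass[11pt]{article}
\usepackage{amssymb, amsmath, amsfonts}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newenvironment{proof}{{\em Proof.}}{$\hfill\Box$\medskip}

\begin{document}

\title{A replacement argument for maximum queue lengths in preemptive LCFS
$M^X/G/1$ queues}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Koole, Nuyens and Righter compared the maximum queue lengths during a busy
period in two stable $M^X/G/1$ queues that differ only in their service
times. We give a short proof of their theorem for the LCFS preempt-resume
discipline: service times that are smaller in the Laplace-transform sense, and
in particular more variable in the convex sense, give a stochastically smaller
maximum. The proof replaces one customer at a time and needs no recursion for
the distribution of the maximum. It also yields their theorem for
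preempt-repeat with resampling. Their third statement, for preempt-repeat
without resampling, is false: with unit batches it fails for every convexly
ordered pair of distinct service-time distributions that give stable queues.
Our argument shows that it becomes true when the ordering is imposed on
$e^{\lambda S}$ instead of on the service time $S$, where $\lambda$ is the
arrival rate.
\end{abstract}

\noindent \textbf{AMS Subject Classification}: Primary 60K25, Secondary
60E15, 90B22.

\medskip
\noindent \textbf{Keywords}: busy period, maximum queue length, preemptive
LCFS, Laplace-transform order, replacement argument

\section{Introduction}

A buffer with room for $b$ customers gets through a busy period without loss
exactly when the maximum queue length of the corresponding infinite-buffer
queue is at most $b$. It is therefore useful to know how this maximum responds
to a change in the service times. Consider two stable $M^X/G/1$ queues with the
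same batch arrival rate $\lambda$, the same batch-size distribution and the
same preemptive last-come first-served (LCFS) discipline. Write $S$ and $S'$
for their generic service times, and $M$ and $M'$ for the largest numbers of
customers present during a busy period. We prove the following; the orders and
disciplines are defined in Section 2.

\begin{description}
\item[(i)] For preempt-resume, $S'\leq_{LT}S$ implies $M'\leq_{st}M$. In
particular, so does $S'\geq_{cx}S$.

\item[(ii)] For preempt-repeat with resampling,
$Ee^{-\lambda S'}\geq Ee^{-\lambda S}$ implies $M'\leq_{st}M$.

\item[(iii)] For preempt-repeat without resampling,
$e^{\lambda S'}\leq_{LT}e^{\lambda S}$ implies $M'\leq_{st}M$.
\end{description}

Statement (i) is the main theorem of Koole, Nuyens and Righter (2005, Theorem
3.4), and (ii) is their Theorem 3.6. Both are proved here in full generality.
Their Theorem 3.9 asserts the conclusion of (iii) under the hypothesis
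$S'\leq_{icv}S$, and hence under $S'\geq_{cx}S$. We do not prove that
assertion, because it is false. For unit batches and distinct distributions
with $S'\geq_{cx}S$, we show that $P(M'>b)/P(M>b)\to\infty$ under this
discipline. Statement (iii) is a corrected version. Throughout, we refer to the
arXiv text of their paper, and have not compared it with the journal text.

Koole, Nuyens and Righter treat the three disciplines separately. For each they
derive a distributional equation for the maximum, conditional on the size of
the first batch. For (i) they turn this equation into a product formula, and
then use induction on both the buffer size and the batch size. For (ii) they
appeal to a coupling of embedded random walks. We replace all of this by one
observation: under LCFS a customer leaves the rest of the queue exactly as it
found it, so its service time matters only through the chance of an overflow
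during its own stay. Customers can then be switched from $S$ to $S'$ one by
one. No equation for the distribution of $M$ is needed, the batch sizes never
enter the calculation, and the same proof serves all three disciplines.

The ingredients have precedents. Cutting a customer's stay into sub-busy
periods, and using the generating function of their number, are standard
devices that Koole, Nuyens and Righter also use. Reading a generating function
as the probability that nothing goes wrong is van Dantzig's method of
collective marks. Changing one variable at a time goes back to Lindeberg's
proof of the central limit theorem, and Johnson and Junge (2018, Section 3)
use it with the generating-function order for the frog model. Hutchcroft
(2020, Lemma 2.1) proves a related comparison for branching random walks by
recursion and induction. For the link between LCFS queues and branching
processes see Limic (2001), and for the stability of preempt-repeat queues see
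Asmussen and Glynn (2017). None of these results is needed below.

Section 2 fixes the terminology. Section 3 gives the replacement argument and
applies it to each discipline, and Section 4 works out a counterexample
numerically.

\section{Preliminaries}

Let $U$ and $V$ be nonnegative random variables.

\begin{definition}
We write $U\leq_{st}V$ if $P(U\leq t)\geq P(V\leq t)$ for every $t$, and
$U\leq_{LT}V$ if $Ee^{-\theta U}\geq Ee^{-\theta V}$ for every $\theta>0$.
\end{definition}

\begin{definition}
We write $U\leq_{cx}V$ (respectively $U\leq_{icv}V$) if
$E\phi(U)\leq E\phi(V)$ for every convex (respectively increasing concave)
$\phi$ such that both expectations exist.
\end{definition}

Directly from the definitions,
$U\geq_{cx}V\Rightarrow U\leq_{icv}V\Rightarrow U\leq_{LT}V$.

Batches arrive in a Poisson process of rate $\lambda>0$. Their sizes are
independent copies of a positive integer-valued random variable $X$. Arrival
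epochs, batch sizes and service times are independent. The customers form a
stack: a new batch is put on top, in arbitrary order, and the server works on
the top customer. An interrupted customer later continues where it stopped
(\emph{resume}), starts again with a fresh service time (\emph{repeat with
resampling}), or starts again with its original service time (\emph{repeat
without resampling}). We may suppose that a customer's service time is not
drawn until it first enters service. Both queues are assumed stable. For the
comparison we use only that their busy periods almost surely contain finitely
many customers.

A customer's \emph{stay} runs from its first entry into service to its
departure. Let $N$ be the number of times it is interrupted if its service
times are distributed as $S$, and let $N'$ be the same number for $S'$. On a
clock that runs only while this customer is served, batches arrive in a Poisson
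process of rate $\lambda$. This process and the customer's own service times
determine the number of interruptions. Each interruption inserts a sub-busy
period, made up of new customers, on top of the stack. If the new customers all
have service times distributed as $S$, then by the strong Markov property of
the Poisson process these sub-busy periods are independent copies of the busy
period of the $S$-queue. They are also independent of their number and of the
history before the stay.

\section{Preemptive LCFS disciplines}

The following comparison holds under each of the three disciplines. We use the
convention $0^0=1$.

\begin{theorem}\label{main}
If $Ez^{N'}\geq Ez^{N}$ for all $z\in[0,1]$, then $M'\leq_{st}M$.
\end{theorem}

\begin{proof}
Fix $b\geq1$, and say that an \emph{overflow} occurs when more than $b$
customers are present. Number the customers in the order in which they first
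enter service. In \emph{queue $n$}, customers $1,\ldots,n$ use the distribution
of $S'$ and all others use that of $S$. Let $p_n$ be the probability that its
first busy period has no overflow. Then $p_0=P(M\leq b)$. Also
$p_n\to P(M'\leq b)$, because queue $n$ agrees with the $S'$-queue on busy
periods of at most $n$ customers. So it suffices to show that
$p_{n-1}\leq p_n$.

Run queues $n-1$ and $n$ identically until customer $n$ enters service. If by
then the busy period has ended or an overflow has occurred, the outcome is the
same in both. Otherwise condition on the history so far, and let $k\leq b$ be
the number of customers present. Each interruption of customer $n$ puts a busy
period of the $S$-queue on top of these $k$ customers, and so independently
avoids overflow with probability $z=P(M\leq b-k)$. The stay of customer $n$ is
therefore free of overflow with probability $Ez^{N}$ in queue $n-1$, and
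$Ez^{N'}$ in queue $n$. When the stay ends, the $k-1$ customers underneath are
unchanged, and everyone yet to enter service uses $S$. Hence the probability
$c$ of no overflow in the rest of the busy period is the same in both queues,
whatever happened during the stay. The two conditional probabilities of no
overflow are thus $c\,Ez^{N}\leq c\,Ez^{N'}$.
\end{proof}

It remains to read off $Ez^N$ for each discipline.

\subsection{LCFS preempt-resume}

\begin{theorem}\label{resume}
Under preempt-resume, $M'\leq_{st}M$ whenever $S'\leq_{LT}S$, and in
particular whenever $S'\geq_{cx}S$.
\end{theorem}

\begin{proof}
Given $S$, the variable $N$ is Poisson with mean $\lambda S$. So
$Ez^N=Ee^{-\lambda(1-z)S}\leq Ee^{-\lambda(1-z)S'}=Ez^{N'}$, and Theorem
\ref{main} applies.
\end{proof}

\subsection{LCFS preempt-repeat with resampling}

\begin{theorem}\label{resample}
Under preempt-repeat with resampling, $M'\leq_{st}M$ whenever
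$Ee^{-\lambda S'}\geq Ee^{-\lambda S}$.
\end{theorem}

\begin{proof}
Attempts at service succeed independently, each with probability
$p=Ee^{-\lambda S}$, and $N$ counts the failures before the first success. So
\begin{equation}\label{geom}
Ez^N=\frac{1}{1+(1-z)(p^{-1}-1)}.
\end{equation}
This increases with $p$, and Theorem \ref{main} applies.
\end{proof}

\subsection{LCFS preempt-repeat without resampling}

Given $S$, formula (\ref{geom}) now holds with $p=e^{-\lambda S}$. Put
$Y=e^{\lambda S}-1$ and $Y'=e^{\lambda S'}-1$. Then
\begin{equation}\label{mixed}
Ez^N=E\,\frac{1}{1+(1-z)Y}=\int_0^\infty e^{-t}\,Ee^{-t(1-z)Y}\,dt.
\end{equation}

\begin{theorem}\label{identical}
Under preempt-repeat without resampling, $M'\leq_{st}M$ whenever
$e^{\lambda S'}\leq_{LT}e^{\lambda S}$. In particular, this holds if
$e^{\lambda S'}\leq_{icv}e^{\lambda S}$ or
$e^{\lambda S'}\geq_{cx}e^{\lambda S}$.
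\end{theorem}

\begin{proof}
The hypothesis is equivalent to $Y'\leq_{LT}Y$. By (\ref{mixed}) it gives
$Ez^{N'}\geq Ez^N$, and Theorem \ref{main} applies.
\end{proof}

We now show that ordering $S$ and $S'$ themselves in the convex or increasing
concave sense is not enough. Take $X\equiv1$. Since $EN=EY$, the stability
condition is $Ee^{\lambda S}<2$. A busy period is now the stay of its first
customer, so $P(M\leq b)=E[P(M\leq b-1)^N]$ for $b\geq 1$. By (\ref{mixed}),
the probabilities $q_b=P(M>b)$ satisfy
\begin{equation}\label{tail}
q_0=1,\qquad q_b=E\,\frac{q_{b-1}Y}{1+q_{b-1}Y},\quad b\geq1.
\end{equation}
The same holds for $q'_b=P(M'>b)$, with $Y'$ in place of $Y$.

\begin{theorem}\label{false}
Consider preempt-repeat without resampling, with $X\equiv1$,
$Ee^{\lambda S}<2$ and $Ee^{\lambda S'}<2$. Suppose that $S'\geq_{cx}S$ and
that $S$ and $S'$ have different distributions. Then
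\[
\frac{P(M'>b)}{P(M>b)}\to\infty\quad\mbox{as }b\to\infty.
\]
In particular, $M'\leq_{st}M$ fails, although $S'\leq_{icv}S$.
\end{theorem}

\begin{proof}
By Taylor's formula,
\[
EY=\lambda ES+\lambda^2\int_0^\infty e^{\lambda t}E(S-t)^+\,dt,
\]
and similarly for $EY'$. The convex order gives $ES'=ES$ and
$E(S'-t)^+\geq E(S-t)^+$. These two functions of $t$ are continuous and
determine the distributions, so the inequality is strict on some interval.
Moreover $ES>0$, as otherwise $S$ and $S'$ would both vanish. Hence
$0<EY<EY'<1$.

By (\ref{tail}) we have $0<q_b\leq q_{b-1}EY$, so $q_b\to0$. Dominated
convergence then gives
\[
\frac{q_b}{q_{b-1}}=E\,\frac{Y}{1+q_{b-1}Y}\to EY.
\]
Likewise $q'_b/q'_{b-1}\to EY'$. The ratio of consecutive terms of the sequence
$q'_b/q_b$ therefore tends to $EY'/EY>1$.
\end{proof}

\textbf{Remark } The proof of Theorem 3.9 in Koole, Nuyens and Righter (2005)
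relies on the convexity of $f(s)=1/((1-z)e^{\lambda s}+z)$, with
$z=P(M\leq b-k)$. For $z<1$, the sign of $f''(s)$ is that of
$(1-z)e^{\lambda s}-z$, so $f$ is convex on $[0,\infty)$ only when
$z\leq1/2$. Part of their statement does survive. We have $Ez^N=Ef(S)$ with
$f$ decreasing, and for a given $b$ the proof of Theorem \ref{main} uses only
values $z\leq P(M\leq b-1)$. Thus, for any batch-size distribution,
$S'\leq_{icv}S$ implies $P(M'>b)\leq P(M>b)$ for those $b$ with
$P(M\leq b-1)\leq1/2$.

\section{Numerical Illustrations}

The reversal in Theorem \ref{false} can occur for very small buffers. Let
$\lambda=1$, $X\equiv1$ and $S\equiv\log(3/2)$, and let $S'$ equal $\log(9/8)$
or $\log2$ with probability $1/2$ each. Then $ES'=\log(3/2)$, so
$S'\geq_{cx}S$ by Jensen's inequality. Both queues are stable under
preempt-repeat without resampling, because $Ee^{S}=3/2$ and $Ee^{S'}=25/16$.
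Equation (\ref{tail}) gives
\[
q_b=\frac{1}{2^{b+1}-1},\qquad
q'_b=\frac12\left(\frac{q'_{b-1}}{8+q'_{b-1}}
+\frac{q'_{b-1}}{1+q'_{b-1}}\right).
\]
Hence $q'_1=11/36$ and $q'_2=1903/14053>2/15$. As $q'_3$ is increasing in
$q'_2$,
\[
P(M'>3)>\frac1{122}+\frac1{17}=\frac{139}{2074}>\frac1{15}=P(M>3).
\]
Table \ref{tab} lists the first six values.

\begin{table}[h]
\begin{center}
\begin{tabular}{c|cccccc}
$b$ & 1 & 2 & 3 & 4 & 5 & 6\\ \hline
$P(M>b)$ & 0.3333 & 0.1429 & 0.0667 & 0.0323 & 0.0159 & 0.0079\\
$P(M'>b)$ & 0.3056 & 0.1354 & 0.0680 & 0.0360 & 0.0196 & 0.0108
\end{tabular}
\end{center}
\caption{Overflow probabilities under preempt-repeat without resampling, for
constant $S$ and two-point $S'$ with the same mean.}\label{tab}
\end{table}

\section*{References}

\begin{description}
\item Asmussen, S. and Glynn, P.~W. (2017). On preemptive-repeat LIFO queues.
\emph{Queueing Systems} 87, 1--22.

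\item Hutchcroft, T. (2020). Transience and recurrence of sets for branching
random walk via non-standard stochastic orders. arXiv:2011.06402.

\item Johnson, T. and Junge, M. (2018). Stochastic orders and the frog model.
\emph{Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques}
54. arXiv:1602.04411.

\item Koole, G., Nuyens, M. and Righter, R. (2005). The effect of service time
variability on maximum queue lengths in $M^X/G/1$ queues. \emph{Journal of
Applied Probability} 42, 883--891. arXiv:math/0403318.

\item Limic, V. (2001). A LIFO queue in heavy traffic. \emph{Annals of Applied
Probability} 11, 301--331.
\end{description}

\end{document}
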